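# A Classification of Universal Rate-Distortion-Perception Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Qian, Chen & Khisti [1] showed that, for a scalar Gaussian source under MSE distortion, one encoder attains a whole distortion-perception tradeoff at no extra rate. We determine when this is possible. For a fully supported source and any symmetric distortion measure obeying mild growth conditions, we prove that one encoder serves both ends of the tradeoff if and only if the source is, in a precise sense, uniform on a compact alphabet or Gaussian on a cone. On finite and compact alphabets, every nontrivial tradeoff therefore carries a positive rate penalty. Among difference distortions on $\mathbb R^n$, the only exception is a Gaussian source with its matched quadratic loss. Even for that pair, we show that the only convex transport costs and $f$-divergences with zero penalty at all rates are the quadratic cost and the KL-divergence. Finally, under MSE and Wasserstein-2 losses, we find the exact high-rate penalty of smooth sources and the exact loss from reusing a trained encoder. Both are governed by the deficit in Costa's concavity of entropy power.

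## 1 Introduction

A decoder for lossy compression can aim for an output that is close to its input, or for one that looks like a sample of the source. Blau & Michaeli [2] expressed the conflict between these goals through the rate-distortion-perception function. Each point of the resulting tradeoff is defined by its own optimal encoder, although a stored file is encoded only once.

Zhang et al. [1] asked how much rate is lost if the encoder is fixed and only the decoder varies. They defined this rate penalty, gave it an operational meaning, and proved that it vanishes for a scalar Gaussian source under MSE and Wasserstein-2 losses. They also observed small penalties on images. This leaves two questions. For which sources and losses is the penalty zero? When it is not zero, which property of the source sets its size?

We answer the first question by a classification over alphabets, sources and symmetric distortion measures (Theorem 1). The main idea is that a representation which is optimal at both ends of the tradeoff defines a map from realistic reconstructions to low-distortion ones. Symmetry forces this map to be an exact dilation of the alphabet, which in turn determines the form of the source. The obstruction applies at each individual rate and to every perception measure. For the Euclidean Gaussian case that survives, we then classify the perception measures (Theorem 2).

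We answer the second question at high rate (Theorem 3). The penalty is an explicit multiple of the mean squared deviation of $\nabla^2\log p_X$ from a constant scalar matrix. It is of lower order than the tradeoff itself, which is consistent with the small penalties seen in practice.

## 2 Related Works

The operational meaning of the rate-distortion-perception function is due to Theis & Wagner [3]; see [4] for a survey. The MSE region of a fixed representation was found in [1] and by Freirich et al. [5]. Without common randomness, an MSE-optimal encoder is optimal at every Wasserstein-2 level [6, 7]. We study the information functions of [1], which correspond to unlimited common randomness.

In this setting, exact universality has been studied for particular families. It holds for scalar Gaussians [1, 7] and for the uniform law on a sphere [8]. It fails for general Gaussian vectors [7, 9], for which Wang et al. [10] give sharp guarantees on the reverse water-filling representation. Bernoulli sources are treated in [11]. We know of no earlier classification, and of no exact penalty asymptotics for a general class of sources. The analogous existence question for successive refinement was settled by Equitz & Cover [12].

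Our proofs use the dual descriptions of the rate-distortion function [13] and of entropic optimal transport [14]. The Euclidean case of Theorem 1 is close in spirit to the characterization of conjugate priors by linear posterior means [15]. Small-noise expansions of entropic transport in terms of Fisher information, and their treatment through diffusions, appear in [17, 18, 19]. They correspond to the perfect-perception end of our high-rate expansion.

## 3 Exactly Universal Representations

Let $X\sim\mu$ take values in a Polish space $\mathcal X$ with at least two points, which is also the reconstruction alphabet. Rates are in nats. Let $\Delta$ be a distortion measure, and let $d$ be a nonnegative divergence that vanishes exactly when its arguments agree. For $P\in[0,\infty]$, put
$$R(D,P)=\inf\{I(X;\hat X):\ \mathbb E\Delta(X,\hat X)\le D,\ d(\mu,p_{\hat X})\le P\}.$$
Write $\Omega(R)=\{(D,P):R(D,P)\le R\}$ and $D(R,P)=\inf\{D:(D,P)\in\Omega(R)\}$.

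**Definition 1** (Rate penalty [1]). A representation $Z$ of $X$ is *$\Theta$-universal* if each $(D,P)\in\Theta$ is met by some decoder $p_{\hat X|Z}$. Let $R(\Theta)$ be the infimum of $I(X;Z)$ over such $Z$. The rate penalty is
$$A(\Theta)=R(\Theta)-\sup_{(D,P)\in\Theta}R(D,P).$$

By [1, Theorem 5], $R(\Theta)$ is the asymptotic operational rate of a fixed encoder.

**Definition 2.** The distortion $\Delta:\mathcal X^2\to[0,\infty)$ is *admissible* if it is continuous, symmetric and zero exactly on the diagonal, and if for some $C$ and $z_0$:

1. $\Delta(x,z)\le C(1+\Delta(x,y)+\Delta(y,z))$ for all $x,y,z$.
2. Every ball $\{x:\Delta(x,z)\le r\}$ is compact, and the ball of radius $r$ about $z_0$ is covered by $e^{o(r)}$ balls of radius $1$ as $r\to\infty$.

Conditions 1 and 2 are automatic on compact alphabets. They hold for all positive powers of norms and for the Huber loss. They also hold for feature distances $\|\Psi(x)-\Psi(y)\|^2$, where $\Psi$ is a proper continuous injection into a Euclidean space.

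Throughout, $\Delta$ is admissible and $\mathbb E\Delta(X,z_0)<\infty$. We consider rates $0<R<\infty$ with $D(R,\infty)>0$. The two ends of the tradeoff form the set
$$\Theta_R=\{(D(R,\infty),\infty),\ (D(R,0),0)\}.$$
The penalty $A(\Theta_R)$ does not depend on $d$, and $A(\Omega(R))\ge A(\Theta_R)$ for every $d$.

### 3.1 Sources and Distortion Measures

**Definition 3.** A *dilation* with centre $o\in\mathcal X$ and ratio $\gamma\in(0,1]$ is a continuous map $m:\mathcal X\to\mathcal X$ such that, for all $x,y$,
$$\Delta(x,my)=\gamma\Delta(x,y)+(1-\gamma)\Delta(x,o)-\gamma(1-\gamma)\Delta(y,o).\tag{1}$$
For $s>0$, a measure $\lambda$ is *$s$-flat* if $\int e^{-s\Delta(x,z)}\lambda(dx)=1$ for every $z$. The source is *$\Delta$-Gaussian* if, for some such $m$ and $\lambda$,
$$\mu(dx)\propto e^{-s(1-\gamma^2)\Delta(x,o)}\lambda(dx).\tag{2}$$
The associated *rate* is $I(X;Y)$ under the law $e^{-s\Delta(x,my)}\lambda(dx)\mu(dy)$.

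Under MSE on $\mathbb R^n$, the dilation is $my=o+\gamma(y-o)$, flat measures are multiples of Lebesgue measure, and (2) is a white Gaussian. When $\gamma=1$, the map $m$ is the identity and $\mu$ is uniform, in the sense that $\mathbb Ee^{-s\Delta(X,z)}$ does not depend on $z$.

**Theorem 1** (Classification). *Suppose $\mu$ has full support. Then $A(\Theta_R)=0$ if and only if $\mu$ is $\Delta$-Gaussian with rate $R$. In that case $\gamma=1$ if $\mathcal X$ is compact, and $\gamma<1$ otherwise.*

No linear or smooth structure is assumed. The cone structure (1) follows from universality at a single rate.

On familiar alphabets the condition becomes explicit. Call $\Delta$ *locally quadratic* on a manifold if every point has a chart $\varphi$ in which $\Delta(x,y)/\|\varphi(x)-\varphi(y)\|^2\to1$ as distinct $x,y$ tend to that point. This includes the feature distance of any proper $C^1$ embedding.

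**Corollary 1.** *In (a)–(c), suppose $\mu$ has full support.*

*(a) If $\mathcal X$ is compact, then for every $d$ we have $A(\Omega(R))=0$ if and only if $D(R,0)=D(R,\infty)$.*

*(b) Let $\Delta$ be locally quadratic on a noncompact $n$-manifold without boundary. Then $A(\Theta_R)=0$ if and only if there is a homeomorphism $\Phi:\mathcal X\to\mathbb R^n$ such that $\Delta(x,y)=\|\Phi(x)-\Phi(y)\|^2$ and $\Phi(X)$ is white Gaussian.*

*(c) Let $\Delta(x,y)=\rho(x-y)$ on $\mathbb R^n$. Then $A(\Theta_R)=0$ if and only if $X$ is Gaussian and $\rho(x)$ is a positive multiple of $x^\top\mathrm{Cov}(X)^{-1}x$.*

*(d) Under MSE on $\mathbb R^n$, conclusion (c) holds whenever the support of $\mu$ has positive Lebesgue measure.*

By (a), a fixed encoder on a finite alphabet is free only when there is no tradeoff to traverse. Under Hamming distortion this requires a uniform source. By (b), a smooth feature distance on $\mathbb R^n$ admits exact universality only when it equals the MSE in the latent space of a normalizing flow for the source.

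The general form of Theorem 1 cannot be reduced to the Euclidean one. On the cone $\{x_4^2=x_1^2+x_2^2+x_3^2\}\subset\mathbb R^4$, the surface measure of a ball centred on the cone depends only on its radius [16]. A multiple of surface measure is therefore flat for MSE, and its Gaussian weightings satisfy Definition 3 on this alphabet.

### 3.2 Perception Measures

A Gaussian source passes the test at the two ends. The intermediate points depend on $d$, and we consider two classes.

- A *transport cost* is $d(\mu,\nu)=\inf\mathbb Ec(X-Y)$ over couplings, where $c\geq0$ is convex, even, of polynomial growth, and zero exactly at the origin.
- An *$f$-divergence* is $d(\mu,\nu)=\int F(d\nu/d\mu)\,d\mu+F'(\infty)\nu^\perp(\mathbb R^n)$. Here $F$ is finite and convex on $(0,\infty)$, $F(1)=0$, $F(0)=F(0+)$, and $\nu^\perp$ is the singular part of $\nu$.

**Theorem 2.** *Let $X\sim\mathcal N(0,I_n)$ under MSE, and put $r=\sqrt{1-e^{-2R/n}}$.*

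*(a) For a transport cost, $A(\Omega(R))=0$ if and only if $c(x)=\alpha\|x\|^2$ with $\alpha>0$.*

*(b) For an $f$-divergence, $A(\Omega(R))=0$ if and only if $F(u)=\alpha u\log u+\beta(u-1)$ on $(0,r^{-n})$, with $\alpha>0$ and $\beta\in\mathbb R$.*

Zero penalty at all rates thus singles out $W_2^2$ and $\mathrm{KL}(p_{\hat X}\|p_X)$, the two measures analyzed in [1]. The penalty is positive at every rate for total variation, Jensen–Shannon, $\mathrm{KL}(p_X\|p_{\hat X})$, and the Wasserstein-1 loss used in the experiments of [1].

### 3.3 The Size of the Penalty

Now take MSE and $W_2^2$ losses on $\mathbb R^n$. Call $X$ *smooth* if it has finite variance and a density $e^\ell$, where $\ell\in C^\infty$ and each derivative of $\ell$ of order at least two is bounded. Any bounded source plus independent nondegenerate Gaussian noise is smooth. Define
$$J=\mathbb E\|\nabla\ell(X)\|^2,\qquad \Xi=\mathbb E\Big\|\nabla^2\ell(X)+\frac JnI\Big\|_F^2,\qquad \delta=\frac{e^{2(h(X)-R)/n}}{2\pi e}.$$
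Here $\delta$ is Shannon's lower bound on the distortion per coordinate. Let $D_Z(P)$ be the least distortion obtainable from $Z$ at perception level $P$.

**Theorem 3** (High-rate penalty). *Let $X$ be smooth and let $R\to\infty$.*

*(a) The rate penalty is*
$$A(\Omega(R))=\frac{\Xi}{64}\,\delta^2+O(\delta^3).$$

*(b) Fix $0<\omega<\infty$. Suppose $Z$ minimizes $\inf_P[D_Z(P)+\omega P]$ subject to $I(X;Z)\le R$, exactly or to within $O(\delta^4)$. Then*
$$\sup_P\,[D_Z(P)-D(R,P)]=\frac{\max(1,\omega)^2}{8(1+\omega)^2}\,\Xi\,\delta^3+O(\delta^{7/2}).$$

The quantity $\Xi$ is the sum of squares in Villani's proof [21] of Costa's concavity of entropy power [20]. It vanishes only for white Gaussians. For the standard logistic source, $h=2$ and $\Xi=1/45$, so the penalty is asymptotically about $0.0035\,e^{-4R}$.

Part (b) concerns the procedure of [1], in which an encoder is trained for one weighted loss and then frozen. The proof also gives $D(R,0)-D(R,\infty)=J\delta^2/4+O(\delta^3)$. Freezing therefore loses only an $O(\delta)$ fraction of the width of the tradeoff. When $\Xi>0$, the best weight is $\omega=1$ regardless of the source, and the loss coefficient becomes four times as large as $\omega\to0$ or $\omega\to\infty$.

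## 4 Discussion

**Limitations.** Theorem 1 uses the symmetry of $\Delta$ and takes the reconstruction alphabet to be the support of the source. Corollary 1(d) removes the second restriction for sources with a density under MSE. We do not classify singular sources whose reconstructions may leave the support, such as the sphere in [8]. For non-Euclidean cones we treat only the two ends of the tradeoff. The remainders in Theorem 3 depend on the source, so that theorem gives no estimate at low rates.

## 5 Conclusion

In the setting studied here, a nontrivial tradeoff can be traversed at no extra rate only if the source is Gaussian in the geometry defined by the distortion measure. Among standard Euclidean losses, the example of [1] is essentially the only one. Approximate universality holds much more widely, and for smooth sources its leading cost is now explicit.

## A Theoretical Results

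### A.1 A Lower Bound on the Penalty

This subsection does not assume full support.

The functions $R(\cdot,\infty)$ and $R(\cdot,0)$ are convex and vanish for large $D$. They are also finite for $D>0$. To see this, split a large ball into finitely many cells of small $\Delta$-diameter, treat its complement as one more cell, and resample $X$ within its cell. Condition 1 makes the contribution of the last cell small.

Both functions are therefore continuous on $(0,\infty)$. They equal $R$ at $D(R,\infty)$ and $D(R,0)$ respectively, and have negative subgradients there. In particular $\Theta_R\subseteq\Omega(R)$.

We use two standard results. First, by Csiszár's duality theorem [13, Theorem 2.3], there are $s>0$ and $f>0$ such that $q(x|z)=f(x)e^{-s\Delta(x,z)}$ satisfies
$$\Lambda(z):=\int q(x|z)\mu(dx)\le1\ \text{ for all }z,\qquad \mathbb E\log f(X)-sD(R,\infty)=R.\tag{3}$$

Second, if $s'>0$ and $\Delta\in L^1(\mu\otimes\nu)$, then $I+s'\mathbb E\Delta$ has a unique minimizer among couplings of $\mu$ and $\nu$. Its density with respect to $\mu\otimes\nu$ is $u(x)v(y)e^{-s'\Delta(x,y)}$. The factors have integrable logarithms and are unique up to reciprocal constants [14, Theorem 4.2].

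Apply the second result with $\nu=\mu$, taking $-s'$ to be a subgradient of $R(\cdot,0)$ at $D(R,0)$. By weak compactness and lower semicontinuity, some self-coupling attains rate $R$ at this distortion, and it must be the minimizer. By symmetry its density can be written as
$$k(x,y)=u(x)u(y)e^{-s'\Delta(x,y)},\qquad 2\,\mathbb E\log u(X)-s'D(R,0)=R.\tag{4}$$

**Lemma 1.** *With $Y\sim\mu$,*
$$A(\Theta_R)\ge\mathbb E\Big[-\log\sup_z\int\sqrt{q(x|z)\,k(x,Y)}\,\mu(dx)\Big].$$
*If $A(\Theta_R)=0$, then for every $y$ in a set $E$ of full measure there is a point $my$ with $q(\cdot|my)=k(\cdot,y)$ $\mu$-a.e. In particular $\Lambda(my)=1$.*

*Proof.* Let $Z$ be $\Theta_R$-universal. Generate its two reconstructions $M$ and $Y\sim\mu$ conditionally independently given $Z$. By (3) and (4), both $\mathbb E\log q(X|M)$ and $\mathbb E\log k(X,Y)$ are at least $R$. Data processing and the Donsker–Varadhan inequality, applied given $(M,Y)$, yield
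$$I(X;Z)\ge I(X;M,Y)\ge R-\mathbb E\log\int\sqrt{q(x|M)k(x,Y)}\,\mu(dx).$$
This proves the bound. The supremum is measurable because the integral is lower semicontinuous in $z$, and it is at most $1$ by Cauchy–Schwarz.

If the penalty is zero, the supremum equals $1$ for almost every $y$. Along a maximizing sequence, $\sqrt{q(\cdot|z_j)}\to\sqrt{k(\cdot,y)}$ in $L^2(\mu)$, and hence almost everywhere along a subsequence. At a point $x$ of convergence, $\Delta(x,z_j)$ stays bounded. So this subsequence has a limit point, which we take as $my$. ∎

Put $\lambda=f\mu$. By (3), every ball of radius $1$ has $\lambda$-measure at most $e^s$. Conditions 1 and 2 then give
$$\int e^{-\epsilon\Delta(x,z)}\lambda(dx)<\infty\qquad(\epsilon>0,\ z\in\mathcal X).\tag{5}$$
Since $\Delta(x,z)\ge\Delta(x,z_0)/C-1-\Delta(z,z_0)$, dominated convergence shows that $\Lambda$ is continuous.

### A.2 Sources and Distortion Measures

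*Proof of Theorem 1.* Suppose first that $A(\Theta_R)=0$, and put $\gamma=s'/s>0$.

**Step 1: $m$ is a similarity.** Taking logarithms in Lemma 1 gives
$$\Delta(x,my)=\gamma\Delta(x,y)+a(x)+b(y),\qquad a=\tfrac1s\log(f/u),\quad b=-\tfrac1s\log u,$$
for $y\in E$ and almost every $x$. Fixing one $y$ shows that $a$ has a continuous version. With this version, full support makes the identity hold for all $x$.

For $x,y\in E$, apply the identity twice, using symmetry:
$$\Delta(mx,my)=\gamma^2\Delta(x,y)+[\gamma a(y)+b(y)]+[\gamma b(x)+a(mx)].\tag{6}$$
Write $\chi=\gamma a+b$. Setting $y=x$ shows that the second bracket equals $-\chi(x)$. Thus $\chi(y)-\chi(x)$ is symmetric in $x$ and $y$, so $\chi$ equals a constant $c_0$ on $E$. Consequently
$$\Delta(x,my)=\gamma\Delta(x,y)+a(x)-\gamma a(y)+c_0,\tag{7}$$
$$f=e^{s(a-b)}=e^{s((1+\gamma)a-c_0)}\quad\mu\text{-a.e.}\tag{8}$$

The set $E$ is dense. If $y_j\in E$ converges to $y$, then (7) keeps $my_j$ in a compact ball, and every limit point satisfies (7) for $y$. A point $z$ is determined by the function $\Delta(\cdot,z)$. Hence $m$ extends continuously to $\mathcal X$, and both (7) and $\Lambda(my)=1$ hold everywhere. Repeating the calculation (6) now gives, for all $x,y$,
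$$\Delta(mx,my)=\gamma^2\Delta(x,y),\qquad a(my)=\gamma^2a(y)-(1+\gamma)c_0.\tag{9}$$

**Step 2: $m$ is a contraction or the identity.** Equations (7) and (9) give
$$\Delta(x,m^2y)=\gamma^2\Delta(x,y)+(1+\gamma)a(x)-\gamma^2(1+\gamma)a(y)+(1+\gamma)^2c_0.$$
By (8), there is a constant $C'$ such that, for almost every $x$,
$$q(x|m^2y)=C'\exp\big(s\gamma^2[(1+\gamma)a(y)-\Delta(x,y)]\big).$$
This integrates to $1$ against $\mu$, and $\Delta\ge0$. Therefore $a$ is bounded below.

Consider the displacement $\kappa(y)=\Delta(y,my)=(1-\gamma)a(y)+c_0\ge0$. By (9), $\kappa(my)=\gamma^2\kappa(y)$.

If $\gamma>1$, then $\kappa$ is bounded above, so iteration forces $\kappa\equiv0$. Then $m$ is the identity, which contradicts (9).

If $\gamma=1$, then $c_0=\kappa\ge0$ and $a(m^jy)=a(y)-2jc_0$. Hence $c_0=0$ and $m$ is the identity. By (7) and (8), $a$ and $f$ are constant. Thus $\lambda$ is flat and proportional to $\mu$, as required. Moreover $\mathcal X$ is compact. Otherwise there would be points with $\Delta(z_j,z_0)\to\infty$, and condition 1 would give $\Lambda(z_j)\to0$.

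**Step 3: the case $\gamma<1$.** Define
$$N=\frac{\kappa}{(1-\gamma)^2},\qquad B(x,y)=\tfrac12\big(N(x)+N(y)-\Delta(x,y)\big).$$
Then $a=(1-\gamma)N-c_0/(1-\gamma)$ and $N(my)=\gamma^2N(y)$. Equation (7) becomes $B(x,my)=\gamma B(x,y)$. Hence
$$\Delta(x,m^jy)=N(x)-2\gamma^jB(x,y)+\gamma^{2j}N(y).\tag{10}$$
The orbit $m^jy$ stays in a compact ball, and any limit point $o$ satisfies $\Delta(\cdot,o)=N$. So all orbits converge to the same fixed point $o$. Now (7) is (1), and (8) is (2).

It remains to prove flatness. By continuity $\Lambda(o)=1$, so $\lambda_o=e^{-sN}\lambda$ is a probability measure. Fix $y$. By (10), the equalities $\Lambda(m^jy)=1$ say that
$$\int e^{2s\theta B(x,y)}\lambda_o(dx)=e^{s\theta^2N(y)}\tag{11}$$
for $\theta=\gamma,\gamma^2,\dots$

Condition 1 gives $|B(x,y)|\le C_y(1+N(x))$. By (5), the left side of (11) is analytic near $\theta=0$, so (11) holds near $0$. It follows that $B(\cdot,y)$ has law $\mathcal N(0,N(y)/2s)$ under $\lambda_o$. Thus (11) holds for all real $\theta$, and $\theta=1$ gives $\Lambda(y)=1$. For $y\ne o$, this Gaussian law also shows that $B(\cdot,y)$ is unbounded, so $\mathcal X$ is not compact.

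In both cases the coupling in Definition 3 has density $k$, so its rate is $R$.

**Step 4: sufficiency.** Let $\mu$ be $\Delta$-Gaussian with rate $R$. Put $f=d\lambda/d\mu$ and define $q$ as before. By (1) and (2),
$$q(x|my)\propto\exp\big(-s\gamma\Delta(x,y)+s\gamma(1-\gamma)[\Delta(x,o)+\Delta(y,o)]\big).$$
This is symmetric, so the coupling $(X,Y)$ of Definition 3 has both marginals equal to $\mu$. Also $R=\mathbb E\log q(X|mY)$.

Flatness makes each $q(\cdot|z)$ a probability density with respect to $\mu$. Hence every reconstruction $\hat X$ satisfies
$$I(X;\hat X)\ge\mathbb E\log q(X|\hat X)=R-s\,[\mathbb E\Delta(X,\hat X)-\mathbb E\Delta(X,mY)].$$
If $\hat X\sim\mu$, then also
$$I(X;\hat X)\ge\mathbb E\log q(X|m\hat X)=R-s\gamma\,[\mathbb E\Delta(X,\hat X)-\mathbb E\Delta(X,Y)].$$
So $mY$ attains $D(R,\infty)$ and $Y$ attains $D(R,0)$. The representation $Z=Y$ is $\Theta_R$-universal with rate $R$. ∎

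*Proof of Corollary 1.* Under MSE on $\mathbb R^n$, flatness reads
$$\int e^{2sx\cdot z}e^{-s\|x\|^2}\lambda(dx)=e^{s\|z\|^2}.$$
By uniqueness of Laplace transforms, $\lambda$ is a multiple of Lebesgue measure. The $\Delta$-Gaussian laws are therefore the white Gaussians. Each has every rate $R$, with $\gamma^2=1-e^{-2R/n}$. This proves sufficiency in (b)–(d).

(a) Zero penalty gives $m=\mathrm{id}$, so the two ends coincide by Step 4. Conversely, if they coincide, the coupling (4) meets every constraint in $\Omega(R)$.

(b) Here $\gamma<1$. Take a locally quadratic chart with $\varphi(o)=0$. For each $x$, the vector $\Phi_j(x)=\gamma^{-j}\varphi(m^jx)$ is defined for large $j$. We have $\Phi_j(o)=0$ and, by (9), $\|\Phi_j(x)-\Phi_j(y)\|^2\to\Delta(x,y)$.

The pointwise limit $\Phi$ along a free ultrafilter therefore satisfies $\|\Phi(x)-\Phi(y)\|^2=\Delta(x,y)$. It is continuous, injective and proper, and it is open by invariance of domain. Its image is thus open and closed, so $\Phi$ is a homeomorphism onto $\mathbb R^n$. The first paragraph now applies.

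(c) Again $\gamma<1$. Translate so that $o=0$. Condition 1 gives $\rho(2x)\le C(1+2\rho(x))$, so $\rho$ has polynomial growth. By (1),
$$\rho(x-my)-\gamma\rho(x-y)-(1-\gamma)\rho(x)\quad\text{does not depend on }x.\tag{12}$$
Hence the distribution $\big(e^{-i\xi\cdot my}-\gamma e^{-i\xi\cdot y}-(1-\gamma)\big)\hat\rho$ vanishes away from $\xi=0$. Given $\xi\neq0$, choose $y$ with $\xi\cdot y=\pi$. The multiplier is then nonzero at $\xi$, because $|1-2\gamma|<1$. So $\hat\rho$ is supported at the origin, and $\rho$ is an even polynomial.

Suppose its degree $j$ exceeds $2$. Some partial derivative of order $j-2$ has the form $x^\top Qx+\text{const}$, with $Q\ne0$ symmetric. Applying this derivative to (12) gives
$$Q\,my=\gamma Qy,\qquad (my)^\top Q\,my=\gamma\,y^\top Qy.$$
The first identity implies $(my)^\top Q\,my=\gamma^2y^\top Qy$ for all $y$, which contradicts the second. So $\rho$ is a positive definite quadratic form, and a linear change of variables finishes the proof.

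(d) Let $S$ be the support of $\mu$. For $y,y'\in E$, Lemma 1 shows that $x\cdot[my-my'-\gamma(y-y')]$ is constant on $S$. Thus $my=\gamma y+v$ for a fixed $v$. By continuity, $\Lambda=1$ on $\gamma S+v$, a set of positive measure.

The function $\Lambda$ is real analytic, being $e^{-s\|z\|^2}$ times an everywhere finite Laplace transform. So $\Lambda\equiv1$, and $\lambda$ is a multiple of Lebesgue measure. Hence $\mu$ has full support and (c) applies. ∎

### A.3 Perception Measures

Under MSE, [1, Theorem 4] states that the infimal distortion from $Z$ at level $P$ is
$$\mathbb E\|X-M\|^2+\inf_{\nu\in\mathcal K_P}W_2^2(p_M,\nu),\tag{13}$$
where $M=\mathbb E[X|Z]$ and $\mathcal K_P=\{\nu:d(\mu,\nu)\le P\}$. We also use the identity
$$I(X;U)+\frac{\mathbb E\|X-U\|^2}{2\epsilon}=h(X)-\frac n2\log(2\pi\epsilon)+\mathbb E\,\mathrm{KL}\big(p_{X|U}\,\|\,\mathcal N(U,\epsilon I)\big).\tag{14}$$
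Below, $G$ and $G'$ are independent standard Gaussian vectors.

*Proof of Theorem 2.* Write $\nu_\sigma=\mathcal N(0,\sigma^2I)$, $\delta=1-r^2$ and $X=rG+\sqrt\delta\,G'$. In both classes, $d(\mu,\cdot)$ is convex, weakly lower semicontinuous and invariant under reflection through the origin. Assume first that $A(\Omega(R))=0$.

**Step 1: the representation $G$ is optimal for every $P$.** Take universal $Z_j$ with $I(X;Z_j)\to R$, and let $M_j=\mathbb E[X|Z_j]$. Then $\mathbb E\|X-M_j\|^2\le n\delta$.

Apply (14) with $U=M_j$ and $\epsilon=\delta$. The constant on its right side is $R+n/2$. Hence the KL term tends to $0$ and $\mathbb E\|X-M_j\|^2\to n\delta$. In particular $p_{M_j}*\mathcal N(0,\delta I)\to\mu$.

Characteristic functions show that $p_{M_j}\to\nu_r$ weakly. The second moments converge too, so the convergence holds in $W_2$. By (13),
$$D(R,P)\ge n\delta+\min_{\nu\in\mathcal K_P}W_2^2(\nu_r,\nu).\tag{15}$$
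The minimum exists by tightness and lower semicontinuity.

**Step 2: every minimizer in (15) is some $\nu_\sigma$.** Let $\nu$ be a minimizer that is not a point mass. Let $T$ be the unique optimal quadratic transport map from $\mu$ to $\nu$ [22], and put $Y=T(G)$. Then $D^*=\mathbb E\|X-Y\|^2$ equals the right side of (15).

Let $R_\nu(D)$ be the least mutual information among couplings of $\mu$ and $\nu$ with distortion at most $D$. This function is convex. It is finite for $D>W_2^2(\mu,\nu)$, as one sees by replacing $r$ with numbers close to $1$. Moreover $D^*>W_2^2(\mu,\nu)$, since $\mathbb E[X\cdot Y]=r\,\mathbb E[G\cdot T(G)]$ and $\mathbb E[G\cdot T(G)]>0$.

By (15), $R_\nu(D)>R$ for $D<D^*$. On the other hand, $R_\nu(D^*)\le I(X;Y)\le I(X;G)=R$. Continuity forces equality throughout, and $R_\nu$ has a subgradient $-s'<0$ at $D^*$. Thus $(X,Y)$ has the entropic form recalled in A.1.

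The equality $I(X;Y)=I(X;G)$ also gives $p_{X|Y}=\mathcal N(rG,\delta I)$ almost surely. Comparing the two forms of this conditional density shows that $2s'Y-rG/\delta$ is constant.

Including point masses, every minimizer is therefore $\mathcal N(v,\sigma^2I)$ with $\sigma\ge0$. Its average with its reflection is also a minimizer, and so has the same form. This forces $v=0$.

**Step 3: first variation.** The function $\sigma\mapsto d(\mu,\nu_\sigma)$ is nonincreasing on $[0,1]$. Indeed, for $0\le\theta\le1$, the channel $x\mapsto\theta x+\sqrt{1-\theta^2}\,G'$ fixes $\mu$ and contracts both classes of divergence.

Fix $0<P<d(\mu,\nu_r)$, and let $\nu_\sigma$ be a minimizer. Monotonicity gives $\sigma>r$, and $\mu\in\mathcal K_P$ gives $\sigma\le1$. Since $\mu$ is strictly feasible, there is a Lagrange multiplier $\omega\ge0$, satisfying complementary slackness, such that $\nu_\sigma$ minimizes
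$$W_2^2(\nu_r,\cdot)+\omega\,d(\mu,\cdot)$$
over the laws for which both divergences are finite.

Put $Y=\sigma G$ and perturb it to $Y+\epsilon v(Y)$, where $v$ is a smooth compactly supported vector field. Both divergences remain finite. The first is at most $\mathbb E\|(\sigma-r)G+\epsilon v(Y)\|^2$, with equality at $\epsilon=0$. This bound has derivative $2(1-r/\sigma)\mathbb E[Y\cdot v(Y)]$ at $0$, which is nonzero for some $v$. Hence $\omega>0$. Complementary slackness gives $d(\mu,\nu_\sigma)=P$, so $\sigma<1$.

For a transport cost, convexity gives
$$c((1-\sigma)x)\le(1-\sigma)c(x-y)+\sigma c((1-\sigma)y/\sigma).$$
Taking expectations shows that $(G,\sigma G)$ is an optimal coupling. The perturbed cost is at most $\mathbb Ec((1-\sigma)G-\epsilon v(Y))$, with equality at $\epsilon=0$. Stationarity for all $v$ yields
$$2(\sigma-r)x=\omega\nabla c((1-\sigma)x)\quad\text{a.e.}$$
Thus $c=\alpha\|\cdot\|^2$ with $\alpha>0$.

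For an $f$-divergence, let $p_\sigma$ be the density of $\nu_\sigma$, and put
$$L(y)=\frac{d\nu_\sigma}{d\mu}(y)=\sigma^{-n}e^{-(\sigma^{-2}-1)\|y\|^2/2}.$$
The perturbed density is $p_\sigma-\epsilon\operatorname{div}(p_\sigma v)+O(\epsilon^2)$, and it is unchanged outside a compact set. Level sets of $L$ are null, so $F$ is differentiable at $L(y)$ for almost every $y$. Stationarity gives
$$\int\big[(1-r/\sigma)\|y\|^2+\omega F'(L(y))\big]\operatorname{div}(p_\sigma v)\,dy=0\quad\text{for all }v.$$
The bracket is therefore constant almost everywhere. This gives the asserted form of $F$ on $(0,\sigma^{-n})$.

In particular $d(\mu,\nu_r)<\infty$. As $P\uparrow d(\mu,\nu_r)$, the set $\mathcal K_P$ contains mixtures $(1-\epsilon)\nu_r+\epsilon\mu$ with $\epsilon\to0$. Hence $\sigma\to r$, and the form holds on $(0,r^{-n})$.

**Step 4: sufficiency.** We use the scaling decoders of [1]. For $r<\sigma\le1$, we claim that
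$$d(\mu,\nu)\le d(\mu,\nu_\sigma)\quad\Longrightarrow\quad\int\|y\|^2d\nu\ge n\sigma^2.$$
This is trivial for $\sigma=1$. For $W_2$ it follows from the triangle inequality. For $F$, note that $L<r^{-n}$. When $\nu$ has a finite second moment, the tangent inequality at $L$ gives
$$d(\mu,\nu)\ge d(\mu,\nu_\sigma)+\alpha\int\log L\,d(\nu-\nu_\sigma),$$
which proves the claim.

Suppose $\mathbb E\|\hat X\|^2=n\tau^2$ and $I(X;\hat X)\le R'$, and let $r'$ correspond to $R'$. The Gaussian rate-distortion bound gives $\mathbb E\|\mathbb E[X|\hat X]\|^2\le nr'^2$. By Cauchy–Schwarz, the distortion is at least $n(1-2r'\tau+\tau^2)$.

At $P=d(\mu,\nu_\sigma)$ we have $\tau\ge\sigma$. Letting $R'\downarrow R$ gives $D(R,P)\ge n(1-2r\sigma+\sigma^2)$, and $\sigma G$ attains this value. These levels $P$ cover $[0,d(\mu,\nu_r))$, and $rG$ serves all larger levels. So $G$ is $\Omega(R)$-universal. ∎

### A.4 The Size of the Penalty

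For $t\in[0,1]$, define
$$\mathcal L_t(Z)=(1-t)D_Z(\infty)+tD_Z(0),\qquad \mathcal L_t(R)=\inf_{I(X;Z)\le R}\mathcal L_t(Z).$$
By time sharing, $\mathcal L_t(R)$ is convex in $R$, and hence continuous for $R>0$. In particular $\mathcal L_0(R)=D(R,\infty)$ and $\mathcal L_1(R)=D(R,0)$.

**Lemma 2.** *For every $Z$,*
$$\sup_P[D_Z(P)-D(R,P)]=\max_{t\in\{0,1\}}[\mathcal L_t(Z)-\mathcal L_t(R)].$$

*Proof.* By [5, Theorem 1], $D_Z(P)$ is attained and equals $D_Z(\infty)+(w-\sqrt P)_+^2$, where $w=W_2(p_{\mathbb E[X|Z]},\mu)$. For finite $P$ this can be rewritten as
$$D_Z(P)=\sup_{0\le t<1}\Big[\mathcal L_t(Z)-\frac{tP}{1-t}\Big].$$
Let $\zeta$ be the maximum in the statement. If $(D,P)\in\Omega(R)$, there are $Z_j$ with $\limsup I(X;Z_j)\le R$ and $D_{Z_j}(P)\le D$. Then $\mathcal L_t(Z)\le\mathcal L_t(Z_j)+\zeta+o(1)$ at $t=0$ and $t=1$. Both sides are affine in $t$, so this holds uniformly on $[0,1]$. Thus $D_Z(P)\le D+\zeta$. The reverse inequality follows by taking $P\in\{0,\infty\}$. ∎

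Write $p=e^\ell$, $g=\nabla\ell$, $H=\nabla^2\ell$, $K=\mathbb E\|H\|_F^2$ and $\xi=Hg+\nabla\operatorname{tr}H$. Since $H$ is bounded,
$$p(x+v)\ge p(x)\,e^{v\cdot g(x)-C\|v\|^2}.$$
Integrating in $v$ shows that $p$ is bounded. Integrating in $x$ shows that $g(X)$ has all moments. Integration by parts then gives
$$\mathbb E\operatorname{tr}H=-J,\qquad \mathbb E[g\cdot\xi]=-K,\qquad \Xi=K-J^2/n.\tag{16}$$
We write $\tilde O(\epsilon^j)$ for a term bounded by $\epsilon^j$ times a fixed polynomial in $\|g\|$. Its expectation under $\mu$ is $O(\epsilon^j)$.

**Lemma 3.** *Let*
$$\mathcal E(\epsilon,t)=\inf_Z\Big[I(X;Z)+\frac{\mathcal L_t(Z)}{2\epsilon}\Big]-h(X)+\frac n2\log(2\pi\epsilon).$$
*Then $\mathcal E\ge0$, and as $\epsilon\to0$,*
$$\mathcal E(\epsilon,t)=\frac{tJ}8\epsilon+\frac{t(1-t)K}{16}\epsilon^2+O(\epsilon^3).$$
*The upper bound is uniform in $t\in[0,1]$. The lower bound is uniform on $\{0\}\cup[t_0,1]$ for each $t_0>0$.*

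*Proof.* For reconstructions $M$ and $Y\sim\mu$, put $U=(1-t)M+tY$. Then
$$(1-t)\|X-M\|^2+t\|X-Y\|^2=\|X-U\|^2+t(1-t)\|M-Y\|^2.\tag{17}$$
Together with (14) and data processing, this gives $\mathcal E\ge0$. That is also the lower bound at $t=0$.

*Upper bound.* For $0\le\tau\le\epsilon$, put $a=(1-t)(\epsilon-\tau)/2$ and $T_\tau(y)=y+ag(y)$. For small $\epsilon$ this is a diffeomorphism. Let $p_\tau$ be the density of the image of $\mu$ under $T_\tau$, so that $p_\epsilon=p$.

The curve $p_\tau$ solves the continuity equation with velocity $v_\tau\circ T_\tau=-(1-t)g/2$. It therefore solves the Fokker–Planck equation with unit diffusion and drift $b_\tau=v_\tau+\frac12\nabla\log p_\tau$. Differentiating $\log p_\tau\circ T_\tau=\ell-\log\det(I+aH)$ gives
$$b_\tau\circ T_\tau=\frac t2g-\frac a2\xi+\tilde O(\epsilon^2).$$

The drift is square integrable along the curve. The superposition principle [23, Theorem 2.5] provides a diffusion $(V_\tau)$ with this drift and marginals $p_\tau$. Its relative entropy with respect to Brownian motion with the same initial law is at most $\frac12\mathbb E\int\|b_\tau(V_\tau)\|^2d\tau$ [24, Proposition 1].

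Set $U=V_0$ and $X=V_\epsilon$. By data processing and (16),
$$\mathbb E\,\mathrm{KL}\big(p_{X|U}\|\mathcal N(U,\epsilon I)\big)\le\int_0^\epsilon\Big(\frac{t^2J}8+\frac{taK}4\Big)d\tau+O(\epsilon^3)=\frac{t^2J}8\epsilon+\frac{t(1-t)K}{16}\epsilon^2+O(\epsilon^3).$$
Use $Z=U$, with decoders $Y=T_0^{-1}(U)\sim\mu$ and $M=Y+\frac\epsilon2g(Y)$. Then $U=(1-t)M+tY$. The last term of (17) contributes a further $t(1-t)J\epsilon/8$, and (14) gives the upper bound.

*Lower bound.* Put $\phi=t\ell/2$ and $\psi_\tau(y)=\log\mathbb Ee^{\phi(y+\sqrt\tau G)}$, so that
$$\partial_\tau\psi=\tfrac12(\operatorname{tr}\nabla^2\psi+\|\nabla\psi\|^2).$$

We first bound the derivatives of $\psi$. Its spatial derivatives are sums of joint cumulants of derivatives of $\phi$, under the law proportional to $e^{\phi(x)-\|x-y\|^2/2\tau}$. For small $\tau$ this law is $1$-strongly log-concave, so Lipschitz functions have uniformly bounded central moments. Each derivative of $\phi$ of positive order is Lipschitz, and those of order at least two are bounded. Hence each spatial derivative of $\psi_\tau$ of order at least two is bounded, uniformly in $y$, $t$ and small $\tau$.

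The differential equation and Gronwall's inequality then give $\nabla\psi_\tau=\tilde O(1)$. Differentiating the equation gives the same bound for all time derivatives and mixed derivatives. With $S=\operatorname{tr}\nabla^2\phi+\|\nabla\phi\|^2$, Taylor's theorem yields
$$\psi_\epsilon=\phi+\frac\epsilon2S+\frac{\epsilon^2}8(\operatorname{tr}\nabla^2S+2\nabla\phi\cdot\nabla S)+\tilde O(\epsilon^3),$$
$$\nabla\psi_\epsilon=\nabla\phi+\frac\epsilon2\nabla S+\tilde O(\epsilon^2),\qquad \nabla^2\psi_\epsilon=\nabla^2\phi+\tilde O(\epsilon).$$

Given $Z$, let $M$ and $Y$ be its optimal reconstructions at the two ends. By Donsker–Varadhan, the KL term in (14) is at least $\mathbb E\phi(X)-\mathbb E\psi_\epsilon(U)$. Also $\mathbb E\phi(X)=\mathbb E\phi(Y)$. With $\eta=\epsilon(1-t)/t$, equation (17) therefore gives
$$\mathcal E(\epsilon,t)\ge-\mathbb E\sup_z\Big[\psi_\epsilon(Y+z)-\phi(Y)-\frac{\|z\|^2}{2\eta}\Big].$$
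At $t=1$ only $z=0$ is allowed.

For $t\ge t_0$ and small $\epsilon$, the bracket is strictly concave, with maximizer $z=\eta\nabla\psi_\epsilon(Y)+\tilde O(\epsilon^2)$. Its maximum is
$$\psi_\epsilon-\phi+\frac\eta2\|\nabla\psi_\epsilon\|^2+\frac{\eta^2}2\nabla\psi_\epsilon^\top\nabla^2\psi_\epsilon\nabla\psi_\epsilon+\tilde O(\epsilon^3).$$
In the expectation of this expression, the coefficient of $\epsilon$ is
$$\frac12\mathbb ES+\frac{t(1-t)}8J=-\frac{tJ}8.$$
We have $\mathbb E\operatorname{tr}\nabla^2S=-\mathbb E[g\cdot\nabla S]$ and $\nabla S=\frac t2\nabla\operatorname{tr}H+\frac{t^2}2Hg$. So the coefficient of $\epsilon^2$ is
$$\frac{1-t}8\mathbb E[g\cdot\nabla S]+\frac{t(1-t)^2}{16}\mathbb E[g^\top Hg]=\frac{t(1-t)}{16}\mathbb E[g\cdot\xi]=-\frac{t(1-t)K}{16}.$$
This proves the lower bound. ∎

*Proof of Theorem 3.* Convexity in $R$ gives $\mathcal L_t(R)=\max_{\epsilon\ge0}\Gamma(\epsilon)$, where
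$$\Gamma(\epsilon)=\inf_{I(X;Z)<\infty}\big[\mathcal L_t(Z)+2\epsilon(I(X;Z)-R)\big].$$
The function $\Gamma$ is concave, and for $\epsilon>0$,
$$\Gamma(\epsilon)=n\epsilon\log\frac{e\delta}\epsilon+2\epsilon\,\mathcal E(\epsilon,t).$$
Since $0\le\mathcal E\le C\epsilon$, the value $\Gamma(\delta)$ exceeds both $\Gamma(\delta/2)$ and $\Gamma(2\delta)$ for small $\delta$. The maximum therefore lies between these two points.

Substituting Lemma 3 there changes $\Gamma$ by $O(\delta^4)$. The resulting explicit function is maximized at $\epsilon=\delta(1+z)$ with $z=O(\delta)$, where it equals
$$n\delta+\frac{tJ}4\delta^2+\frac{t(1-t)K}8\delta^3-\frac{n\delta}2z^2+\frac{tJ\delta^2}2z+O(\delta^4).$$
Optimizing over $z$ and using (16), we obtain
$$\mathcal L_t(R)=n\delta+t\Big(\frac J4\delta^2+\frac{J^2}{8n}\delta^3\Big)+\frac{t(1-t)}8\,\Xi\,\delta^3+O(\delta^4),\tag{18}$$
with the same uniformity as in Lemma 3.

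(a) Let $R'=R+\alpha\delta^2$ with $\alpha$ bounded. The corresponding value of $\delta$ is $\delta-2\alpha\delta^3/n+O(\delta^5)$. By (18),
$$\mathcal L_t(R')-(1-t)\mathcal L_0(R)-t\mathcal L_1(R)\le\Big(\frac{t(1-t)}8\Xi-2\alpha\Big)\delta^3+O(\delta^4)\tag{19}$$
uniformly in $t$, with a matching lower bound at $t=1/2$.

Take $\alpha=\Xi/64-C\delta$ with $C$ large. The left side of (19) is then positive at $t=1/2$, so no representation of rate at most $R'$ meets both ends.

Take instead $\alpha=\Xi/64+C\delta$. The left side is now negative for every $t$. Consider the pairs that are coordinatewise at least $(D_Z(\infty),D_Z(0))$ for some $Z$ of rate at most $R'$. By time sharing they form a convex, upward closed set. If $(\mathcal L_0(R),\mathcal L_1(R))$ lay outside this set, a separating line would give a $t\in[0,1]$ for which the left side of (19) is nonnegative. So some such $Z$ meets both ends, and by Lemma 2 it is $\Omega(R)$-universal.

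(b) The formula for $D_Z(P)$ gives $\inf_P[D_Z(P)+\omega P]=\mathcal L_t(Z)$ with $t=\omega/(1+\omega)$. The affine function $t'\mapsto\mathcal L_{t'}(Z)$ lies above $\mathcal L_{t'}(R)$ and is within $O(\delta^4)$ of it at $t'=t$.

Comparing the two at $t'=t\pm\sqrt\delta$ shows that this affine function is the tangent at $t$ to the parabola in (18), up to $O(\delta^{7/2})$. That tangent exceeds the parabola by $t^2\Xi\delta^3/8$ at $t'=0$, and by $(1-t)^2\Xi\delta^3/8$ at $t'=1$. Lemma 2 completes the proof. ∎
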